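# OPTIMAL CONDITION NUMBER BOUNDS FOR INCOMPLETE CHOLESKY FACTORIZATION WITH ORTHOGONAL DROPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Napov bounded the condition number of a symmetric positive definite system, preconditioned by incomplete Cholesky factorization with orthogonal dropping, in terms of the accuracies of the $\ell$ dropping steps. His bound is sharp when each step modifies only the newest block row. We determine the best possible bound for every pattern of modified block rows. The worst-case extreme eigenvalues, over all matrices, block sizes, and orthogonal droppings with a given pattern and given accuracies, are the values of two explicit optimization problems in $\ell$ scalar unknowns. For the sequentially semiseparable pattern we solve both in closed form, which strictly improves the known general bound for $\ell\ge2$. For the hierarchically semiseparable pattern on a perfect binary tree with common accuracy $\bar\gamma\le1/2$, the logarithm of the worst-case condition number has order $\bar\gamma\sqrt\ell+\bar\gamma^2\ell$, whereas the earlier estimates give $\bar\gamma\ell$. We also obtain, for arbitrary patterns, a necessary and sufficient condition for the worst-case condition number to stay bounded.

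**Key words.** incomplete Cholesky, orthogonal dropping, condition number, worst-case analysis, semiseparable matrices

**AMS subject classifications.** 65F08, 65F35

## 1. Introduction

Let

$$Au=b$$

be an $N\times N$ symmetric positive definite (SPD) system. We study preconditioners $R^TR$ obtained by alternating block Cholesky elimination with approximations of the off-diagonal part of the factor. The dropping is called orthogonal if each discarded component is orthogonal to the part that is retained. Gu, Li, and Vassilevski [2] and Xia and Gu [11] used this property to construct breakdown-free factorizations in sequentially semiseparable (SSS) and hierarchically semiseparable (HSS) form, respectively.

The effect of one approximation on the condition number is described in [11]. Napov [5] treated any number $\ell$ of them, assigning an accuracy $\gamma_k<1$ to each. His main theorem propagates eigenvalue bounds across step $k$, provided that the following steps leave the rows already computed unchanged. For the one-level pattern, in which only the newest block row is modified, the resulting estimate is sharp and is governed by $\sum\gamma_k^2$. For the SSS pattern the theorem yields $\prod(1+\gamma_k)/(1-\gamma_k)$. For the HSS pattern it yields a recursive procedure, but no analytical bound is given. The last two estimates are markedly less accurate in the experiments of [5].

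Napov [6] later extended the most accurate of his bounds to a particular sparse preconditioner. Related analyses [4, 10, 12] concern factorizations with additional scaling or with higher order corrections. To our knowledge, the optimal bound in the framework of [5] has not been determined when rows are modified repeatedly.

Here we determine it for every pattern. The main theorem assumes nothing about which rows are left unchanged. It encloses $R^{-T}AR^{-1}$ between block-diagonal matrices in which each block row is charged only for the steps that modify it. The recursive estimates of [5, Theorem 3.3] follow from its one-step case. The resulting bounds on both extreme eigenvalues, and on the condition number, are the best possible functions of the pattern and of $\gamma_1,\dots,\gamma_\ell$.

For the SSS pattern it follows that $\prod(1+\gamma_k)$ is the optimal bound on the largest eigenvalue, while $\prod(1-\gamma_k)$ is never optimal for the smallest one if $\ell\ge2$. We give the correct value, which can be exponentially larger. For general patterns we identify a norm of $(\gamma_k)$, lying between the Euclidean norm and the sum, that decides whether the worst case stays bounded. For the HSS pattern on a perfect binary tree, it shows that a common accuracy of order $\ell^{-1/2}$ suffices, where the estimates of [5] require order $\ell^{-1}$.

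Optimality refers to all SPD matrices, all block sizes, and all orthogonal droppings, in exact arithmetic. Particular dropping rules can behave better, and we treat the truncated singular value decomposition (SVD) separately. As in [5], dropping inside the diagonal part of the factor, which occurs in [11], is not covered.

Two ingredients have well-known antecedents. The representation of $A$ by the factor and the dropped terms resembles the decompositions of Tismenetsky [9] and Kaporin [3]. The use of multipliers for quadratic constraints is the S-procedure [7], and its exactness in unrestricted dimension also underlies performance estimation in optimization [1, 8]. To make this duality exact for factorizations, we give a construction that enforces the orthogonality condition without changing the relevant Rayleigh quotient.

Section 2 describes the algorithm and the known bounds. Section 3 contains the analysis, section 4 compares the bounds numerically, and section 5 concludes.

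*Notation.* We write $[i,j]=\{i,\dots,j\}$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The Euclidean norm is $\|\cdot\|$ and the sum of absolute values is $\|\cdot\|_1$. Cholesky factors are upper triangular with positive diagonal. Without an argument, $\lambda_{\min}$, $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$ refer to $R^{-T}AR^{-1}$.

## 2. Factorization algorithm

### 2.1. General setting

Partition $A$ into $n\times n$ blocks, $n\ge2$. Let $i_k$ be the number of block rows of the factor available after step $k$, with

$$i_0=0,\qquad i_1=1,\qquad i_k-i_{k-1}\in\{0,1\},\qquad i_\ell=n-1 .$$

All submatrices are padded with zeros to size $N\times N$. Let $Q_k$ be the coordinate projector onto blocks $i_k+1,\dots,n$. We call $S$ *SPD on $Q_k$* if $S=Q_kSQ_k$ and the corresponding principal submatrix is SPD. The Cholesky factor of $S$ then means the padded factor of that submatrix. With these conventions, Algorithm 2.2 of [5] reads as follows.

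**Algorithm 2.1.** Set $S_0=A$ and $F_0=O$. For $k=1,\dots,\ell$:

1. If $i_k>i_{k-1}$, let $W_k$ be block row $i_k$ of the Cholesky factor of $S_{k-1}$. Otherwise let $W_k=O$.
2. Choose a dropped term $E_k=(I-Q_k)E_kQ_k$ such that $F_k=F_{k-1}+W_k-E_k$ satisfies
$$E_k^TF_kQ_k=O. \tag{2.1}$$
3. Set $S_k=Q_k(A-F_k^TF_k)Q_k$.

Return $R=F_\ell+W_{\ell+1}$, where $W_{\ell+1}$ is the Cholesky factor of $S_\ell$.

Thus $F_kQ_k$ is the retained off-diagonal part, and (2.1) is the orthogonality condition. Since $F_{k-1}$ and $W_k$ occupy different rows, (2.1) gives

$$S_k=S_{k-1}-W_k^TW_k+E_k^TE_k . \tag{2.2}$$

If $S_{k-1}$ is SPD on $Q_{k-1}$, then $S_{k-1}-W_k^TW_k$ is SPD on $Q_k$, and hence so is $S_k$. The algorithm therefore does not break down [2, 5, 11].

The *accuracy* of step $k$ is the smallest $\gamma_k\ge0$ such that

$$E_k^TE_k\preceq\gamma_k^2S_k . \tag{2.3}$$

It is smaller than one and equals the quantity in [5, (3.12)].

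### 2.2. Modification patterns

A *pattern* $\mathcal P$ consists of the indices $i_k$ and of nonempty sets $P_k\subset[1,i_k]$. A run of the algorithm has this pattern if each $E_k$ vanishes outside the block rows in $P_k$. Three patterns are considered in [5].

- *One-level:* $i_k=k$ and $P_k=\{k\}$.
- *SSS:* $i_k=k$ and $P_k=[1,k]$.
- *HSS:* the steps are the nodes, in postorder, of a rooted tree whose leaves correspond to block rows $1,\dots,n-1$. Here $P_k$ is the set of leaves in the subtree of $k$, and $i_k=\max P_k$.

For $i<n$, let

$$b_i=\min\{k: i_k=i\},\qquad K_i=\{k: i\in P_k\}\subset[b_i,\ell]$$

be the step that computes block row $i$ and the set of steps that may modify it. Put $b_n=\ell+1$ and $K_n=\emptyset$.

From now on, $\gamma\in(0,1)^\ell$ is prescribed. We denote by $\mathcal F(\mathcal P,\gamma)$ the set of all runs with pattern $\mathcal P$ that satisfy (2.3), for any SPD matrix and any block sizes.

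### 2.3. Known bounds

Let $B_k=F_k^TF_k+S_k$, so that $B_0=A$ and $B_\ell=R^TR$. For $\lambda>0$, let $H_k^-(\lambda)<H_k^+(\lambda)$ be the roots $L$ of

$$(L-1)(L/\lambda-1)=\gamma_k^2 . \tag{2.4}$$

Both roots are positive, and $1$ and $\lambda$ lie strictly between them. The recursive estimates in [5, Theorem 3.3] state that, if steps $k+1,\dots,k+p$ leave the first $i_k$ block rows unchanged, then

$$\lambda_{\max}(B_{k+p}^{-1}B_{k-1})\le H_k^+\big(\lambda_{\max}(B_{k+p}^{-1}B_k)\big), \tag{2.5}$$

and the reverse inequality holds with $\lambda_{\min}$ and $H_k^-$. Taking $p=0$ gives, for every pattern,

$$\lambda_{\max}\le\prod_{k=1}^\ell(1+\gamma_k),\qquad \lambda_{\min}\ge\prod_{k=1}^\ell(1-\gamma_k). \tag{2.6}$$

For the one-level pattern the spectrum lies in $[L_0^-,L_0^+]$, where

$$L_\ell^\pm=1,\qquad L_{k-1}^\pm=H_k^\pm(L_k^\pm). \tag{2.7}$$

Two further facts will be used in sections 3.5 and 3.7 only. For every $\gamma$, some one-level run with these accuracies and with block-diagonal $R$ attains both $L_0^-$ and $L_0^+$ [5, Theorem 3.7]. Moreover, $L_0^+\le(1+\|\gamma\|)^2$ [5, (3.29)].

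## 3. Analysis

### 3.1. Preliminaries

We first describe a run in terms of its output. Given an upper triangular $R$ with positive diagonal and matrices $E_k=(I-Q_k)E_kQ_k$, define

$$Z=R+\sum_{k=1}^\ell E_k,\qquad T_k=Z^TQ_kZ-\sum_{j>k}E_j^TE_j,\quad k\in[0,\ell]. \tag{3.1}$$

**Lemma 3.1.**

(a) *For every run, $S_k=T_k$ for all $k$. In particular, $A=T_0$.*

(b) *In general, $T_k$ depends only on $R$ and the $E_j$ with $j>k$. It is SPD on $Q_k$ if $E_j^TE_j\preceq\gamma_j^2T_j$ for all $j>k$.*

(c) *Suppose that, for all $k\in[1,\ell]$,*
$$E_k^TE_k\preceq\gamma_k^2T_k,\qquad E_k^T\Big(R+\sum_{j>k}E_j\Big)Q_k=O. \tag{3.2}$$
*Then $R,E_1,\dots,E_\ell$ come from a run on the SPD matrix $A=T_0$ that satisfies (2.3).*

*Proof.* Put $Q_{\ell+1}=O$ and $W_k=(Q_{k-1}-Q_k)Z$. For a run, this agrees with the earlier notation, since $Z$ is then the sum of the computed block rows. By (3.1),

$$T_\ell=W_{\ell+1}^TW_{\ell+1},\qquad T_{k-1}=W_k^TW_k+(T_k-E_k^TE_k). \tag{3.3}$$

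Comparison with (2.2) proves (a).

The first claim in (b) holds because $Q_kE_j=O$ for $j\le k$. Triangularity gives $T_k=Q_kT_kQ_k$. The diagonal blocks of $Z$ are those of $R$ and are invertible. Hence $T_\ell$ is SPD on $Q_\ell$, and the second claim follows by backward induction from $T_{j-1}\succeq W_j^TW_j+(1-\gamma_j^2)T_j$.

For (c), $A=T_0$ is SPD by (b). Suppose that the first $k-1$ steps have produced the given $W_j$ and $E_j$, with $S_{k-1}=T_{k-1}$. Since $T_k-E_k^TE_k$ is SPD on $Q_k$, (3.3) and the uniqueness of the Cholesky factor show that line 1 returns $W_k$. Dropping $E_k$ gives $F_k=(I-Q_k)(R+\sum_{j>k}E_j)$. Thus (2.1) follows from (3.2), and $S_k=T_k$ follows from (2.2). The returned factor is $Z-\sum E_k=R$. ∎

We next look at the action of these matrices on one vector. A *configuration* is a family of vectors $y,e_1,\dots,e_\ell$ in a Euclidean space split into $n$ orthogonal blocks, such that block $e_{k,i}$ of $e_k$ vanishes for $i\notin P_k$. We associate with it

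$$z=y+\sum_ke_k,\qquad s_k=\sum_{i>i_k}\|z_i\|^2-\sum_{j>k}\|e_j\|^2,\qquad h_k=s_k-\gamma_k^{-2}\|e_k\|^2 .$$

By Lemma 3.1(a), a run in $\mathcal F(\mathcal P,\gamma)$ and a vector $x$ give a configuration with

$$y=Rx,\qquad e_k=E_kx,\qquad s_0=x^TAx,\qquad h_1,\dots,h_\ell\ge0 . \tag{3.4}$$

For a real sequence $\mu=(\mu_0,\dots,\mu_\ell)$ with $\mu_0=1$, define, whenever the denominators are nonzero,

$$d_k=\mu_k-(1-\gamma_k^2)\mu_{k-1},\qquad \rho_i=\frac1{\mu_{b_i-1}}-\sum_{k\in K_i}\frac{\gamma_k^2}{d_k},\quad i\in[1,n]. \tag{3.5}$$

In particular, $\rho_n=1/\mu_\ell$. We call $\mu$ an *upper sequence* if it is nondecreasing and all $\rho_i$ are positive. All $d_k$ are then positive. We call $\mu$ a *lower sequence* if it is positive and all $d_k$ are negative. It is then decreasing and all $\rho_i$ are positive.

**Lemma 3.2.** *Every configuration and every real sequence $\mu$ with $\mu_0=1$ satisfy*

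$$s_0+\sum_{k=1}^\ell(\mu_k-\mu_{k-1})h_k=\sum_{i=1}^n\Big(\mu_{b_i-1}\|z_i\|^2-\sum_{k\in K_i}\frac{d_k}{\gamma_k^2}\|e_{k,i}\|^2\Big). \tag{3.6}$$

*If all $h_k\ge0$, then $s_0\le\sum_i\|y_i\|^2/\rho_i$ for every upper sequence, and $s_0\ge\sum_i\|y_i\|^2/\rho_i$ for every lower sequence.*

*Proof.* We have $s_\ell=\|z_n\|^2$ and $s_{k-1}-s_k=\sum_{i:b_i=k}\|z_i\|^2-\|e_k\|^2$. Summation by parts gives

$$s_0+\sum_k(\mu_k-\mu_{k-1})s_k=\sum_i\mu_{b_i-1}\|z_i\|^2-\sum_k\mu_{k-1}\|e_k\|^2 .$$

Since $\mu_{k-1}+(\mu_k-\mu_{k-1})/\gamma_k^2=d_k/\gamma_k^2$, this proves (3.6).

We now use the inequality $\|\sum v_j\|^2\le(\sum t_j)\sum\|v_j\|^2/t_j$, valid for positive weights $t_j$. For an upper sequence, apply it to $z_i=y_i+\sum_{k\in K_i}e_{k,i}$ with weights $\rho_i$ and $\gamma_k^2/d_k$, whose sum is $1/\mu_{b_i-1}$. It shows that term $i$ on the right of (3.6) is at most $\|y_i\|^2/\rho_i$. The left side is at least $s_0$.

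For a lower sequence, apply it to $y_i=z_i-\sum_{k\in K_i}e_{k,i}$ with weights $1/\mu_{b_i-1}$ and $-\gamma_k^2/d_k$, whose sum is $\rho_i$. Term $i$ is then at least $\|y_i\|^2/\rho_i$, and the left side is at most $s_0$. ∎

### 3.2. Main theorem

Define

$$\Lambda_+=\inf_{\mu\ \mathrm{upper}}\ \max_{1\le i\le n}\frac1{\rho_i},\qquad \Lambda_-=\sup_{\mu\ \mathrm{lower}}\ \min_{1\le i\le n}\frac1{\rho_i},\qquad \kappa_*=\frac{\Lambda_+}{\Lambda_-}. \tag{3.7}$$

These numbers depend only on $\mathcal P$ and $\gamma$. Sequences of both kinds exist. Indeed,

$$\mu_k=\prod_{j\le k}(1\pm\gamma_j)\quad\text{gives}\quad\frac{\gamma_k^2}{d_k}=\frac1{\mu_{k-1}}-\frac1{\mu_k}. \tag{3.8}$$

As $K_i\subset[b_i,\ell]$, we obtain $\rho_i\ge1/\mu_\ell$ with the plus sign and $\rho_i\le1/\mu_\ell$ with the minus sign. The bounds (2.6) thus correspond to one particular choice in each of the problems (3.7).

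**Theorem 3.3 (main theorem).** *Let $\mathcal P$ be any pattern and let $\gamma\in(0,1)^\ell$.*

(a) *For every run in $\mathcal F(\mathcal P,\gamma)$ and every upper sequence,*
$$R^{-T}AR^{-1}\preceq\operatorname{blockdiag}(\rho_1^{-1}I,\dots,\rho_n^{-1}I). \tag{3.9}$$
*The reverse inequality holds for every lower sequence. In particular,*
$$\Lambda_-\le\lambda_{\min}\le\lambda_{\max}\le\Lambda_+ .$$

(b) *These eigenvalue bounds are optimal: over $\mathcal F(\mathcal P,\gamma)$,*
$$\inf\lambda_{\min}=\Lambda_-,\qquad\sup\lambda_{\max}=\Lambda_+,\qquad\sup\kappa=\kappa_* .$$
*The same is true over the runs whose accuracies are exactly $\gamma_1,\dots,\gamma_\ell$.*

*Proof.* Part (a) is Lemma 3.2 applied to (3.4). Part (b) is proved in section 3.8. ∎

The values $\Lambda_\pm$ can be computed by bisection on $\lambda$, each test being a convex feasibility problem in $\mu_1,\dots,\mu_\ell$. For lower sequences, $\rho_i$ is a convex function of $\mu$. For upper sequences, the condition $\rho_i\ge1/\lambda$ reads $\mu_{b_i-1}\le(1/\lambda+\sum_{k\in K_i}\gamma_k^2/d_k)^{-1}$, and the right side is concave. Any admissible sequence already gives a valid bound.

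### 3.3. Explicit bounds

The influence of the pattern can be summarized by a norm. For a positive vector $c\in\mathbb R^\ell$, let

$$\|c\|_{\mathcal P}=\max_p\sum_{k=1}^\ell c_k\sqrt{p(P_k)}, \tag{3.10}$$

where $p$ ranges over the probability vectors on $[1,n-1]$ and $p(P_k)=\sum_{i\in P_k}p_i$. This equals $\|c\|$ for the one-level pattern and $\|c\|_1$ for the SSS pattern.

**Lemma 3.4.** *We have $\|c\|\le\|c\|_{\mathcal P}\le\|c\|_1$ and*

$$\|c\|_{\mathcal P}^2=\min_{\delta>0,\ \|\delta\|_1=1}\ \max_i\sum_{k\in K_i}\frac{c_k^2}{\delta_k}. \tag{3.11}$$

*Proof.* The upper bound follows from $p(P_k)\le1$. For the lower bound, form $p$ by placing, for each $k$, the mass $c_k^2/\|c\|^2$ on an element of $P_k$.

For any $p$ and $\delta$ as above, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kc_k\sqrt{p(P_k)}\Big)^2\le\sum_k\frac{c_k^2\,p(P_k)}{\delta_k}=\sum_ip_i\sum_{k\in K_i}\frac{c_k^2}{\delta_k}.$$

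This proves "$\le$" in (3.11). Now let $p$ be a maximizer in (3.10). All $p(P_k)$ are positive, since otherwise mixing in a small fraction $t$ of the uniform distribution would gain order $\sqrt t$ and lose only $O(t)$. Differentiating towards vertex $i$ of the simplex gives $\sum_{k\in K_i}c_k/\sqrt{p(P_k)}\le\|c\|_{\mathcal P}$. Hence $\delta_k=c_k\sqrt{p(P_k)}/\|c\|_{\mathcal P}$ attains equality. ∎

Introduce

$$\pi_k=\prod_{j\le k}(1-\gamma_j^2),\qquad a_k=\frac{\gamma_k}{\sqrt{\pi_k}},\qquad q_k=\sum_{j\le k}a_j^2=\frac1{\pi_k}-1,\qquad q=q_\ell .$$

For $\sigma>0$, let

$$\phi(\sigma)=1+\frac{q+\sigma^2+\sqrt{(q+\sigma^2)^2+4\sigma^2}}2 . \tag{3.12}$$

This is the larger root $r$ of

$$(r-1)(r-1-q)=\sigma^2r, \tag{3.13}$$

and $1+q$ lies between the two roots. The next corollary determines $\Lambda_-$ within a factor of two for every pattern.

**Corollary 3.5.** *Let $\omega=\|\gamma\|_{\mathcal P}$ and $\sigma=\|a\|_{\mathcal P}$. Then*

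$$1\le\Lambda_+\le(1+\omega)e^{\omega+\omega^2},\qquad\phi(\sigma)\le\frac1{\Lambda_-}\le\big(\sqrt{1+q}+\sigma\big)^2\le2\phi(\sigma), \tag{3.14}$$

*and*

$$\max\Big(1+\omega,\frac1{\pi_\ell}\Big)\le\kappa_*\le\frac{(1+\omega)^3e^{\omega+\omega^2}}{\pi_\ell}. \tag{3.15}$$

*Over any family of pairs $(\mathcal P,\gamma)$, the quantity $\kappa_*$ is bounded if and only if $\|\gamma\|_{\mathcal P}$ is bounded and $\max_k\gamma_k$ is bounded away from one.*

*Proof.* Upper sequences have $1/\rho_n=\mu_\ell\ge1$, so $\Lambda_+\ge1$. Let $\delta$ attain (3.11) for $c=\gamma$. Put $D=\omega+\omega^2$ and $\mu_k=(1+D\delta_k)\mu_{k-1}$. Then $\mu_\ell\le e^D$, and $d_k\ge D\delta_k\mu_{b_i-1}$ for $k\in K_i$. Therefore

$$\rho_i\ge\frac{1-\omega^2/D}{\mu_{b_i-1}}\ge\frac{e^{-D}}{1+\omega},$$

which proves the bound on $\Lambda_+$.

The lower sequences are exactly those of the form

$$\mu_k=\pi_k(1-\delta_1-\dots-\delta_k),\qquad\delta_k>0,\quad\Delta:=\|\delta\|_1<1. \tag{3.16}$$

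For them $d_k=-\pi_k\delta_k$, and hence

$$\rho_i=\frac1{\mu_{b_i-1}}+\sum_{k\in K_i}\frac{a_k^2}{\delta_k}. \tag{3.17}$$

Let $r=\max_i\rho_i$. The case $i=n$ gives $r\ge(1+q)/(1-\Delta)$, and Lemma 3.4 gives $r\ge1+\sigma^2/\Delta$. Eliminating $\Delta$, we find $r>1+q$ and $(r-1)(r-1-q)\ge\sigma^2r$. Thus $r\ge\phi(\sigma)$.

Conversely, take $\delta$ proportional to the minimizer in (3.11) for $c=a$. Then $r\le(1+q)/(1-\Delta)+\sigma^2/\Delta$, and the minimum of this expression over $\Delta$ is $(\sqrt{1+q}+\sigma)^2$. The last inequality in (3.14) follows from $\phi(\sigma)\ge1+q+\sigma^2$.

Since also $\phi(\sigma)\ge1+\sigma$ and $\omega\le\sigma\le\omega/\sqrt{\pi_\ell}$, we obtain (3.15). The final assertion follows from (3.15) and

$$\frac1{1-\max_k\gamma_k^2}\le\frac1{\pi_\ell}\le\exp\frac{\omega^2}{1-\max_k\gamma_k^2}.\qquad∎$$

### 3.4. SSS bound

For the SSS pattern, both problems in (3.7) have closed-form solutions. These also give the best bound that does not depend on the pattern.

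**Corollary 3.6 (SSS bound).** *For the SSS pattern,*

$$\Lambda_+=\prod_{k=1}^\ell(1+\gamma_k),\qquad\Lambda_-=\frac1{\phi(\|a\|_1)}, \tag{3.18}$$

*and $\Lambda_->\prod_k(1-\gamma_k)$ if $\ell\ge2$. For any pattern, every run in $\mathcal F(\mathcal P,\gamma)$ satisfies*

$$\kappa\le\phi(\|a\|_1)\prod_{k=1}^\ell(1+\gamma_k). \tag{3.19}$$

*Proof.* Here $b_i=i$ and $K_i=[i,\ell]$. By (3.8), $\Lambda_+\le\prod(1+\gamma_k)$. For the converse, take an upper sequence, let $\lambda=\max_i1/\rho_i$, and set

$$t_j=\frac1\lambda+\sum_{k>j}\frac{\gamma_k^2}{d_k},\qquad u_j=\frac1{t_j}+\mu_j,\qquad j\in[0,\ell].$$

The inequality $\rho_{j+1}\ge1/\lambda$ means that $1/t_j\ge\mu_j$. In particular, $u_0\ge2$ and $u_\ell\le2\lambda$. Since $t_{k-1}=t_k+\gamma_k^2/d_k$, the Cauchy–Schwarz inequality gives $(1+\gamma_k)^2\le t_{k-1}(1/t_k+d_k)$. Hence

$$u_k\ge(1+\gamma_k)\Big(\frac{1+\gamma_k}{t_{k-1}}+(1-\gamma_k)\mu_{k-1}\Big)\ge(1+\gamma_k)u_{k-1},$$

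and so $\lambda\ge\prod(1+\gamma_k)$.

Next write $\sigma_j=a_1+\dots+a_j$, $\sigma=\sigma_\ell$, and $\phi=\phi(\sigma)$. In view of (3.14), we need a lower sequence with all $\rho_i\le\phi$. Take $\delta_k=\theta a_k$ in (3.16), with $\theta=\sigma/(\phi-1)$. By (3.13), $1-\theta\sigma=(1+q)/\phi>0$. The sequence is therefore admissible, and $\rho_n=\phi$. By (3.17),

$$\rho_{j+1}=\frac{1+q_j}{1-\theta\sigma_j}+\phi-1-\frac{\sigma_j}\theta,\qquad j\in[0,\ell].$$

Thus $\rho_1=\phi$. For $j\ge1$, the inequality $\rho_{j+1}\le\phi$ is equivalent to

$$\psi_j:=\sigma_j+\frac{q_j}{\sigma_j}\le\frac1\theta-\theta .$$

Equality holds for $j=\ell$. It remains to note that $q_j\le\sigma_j^2$, so that

$$\psi_{j+1}-\psi_j=\frac{a_{j+1}(\sigma_j^2-q_j+2a_{j+1}\sigma_j)}{\sigma_j\sigma_{j+1}}>0 .$$

This proves (3.18).

The lower sequence in (3.8) has $r=\max_i\rho_i=\prod(1-\gamma_k)^{-1}$. Its ratios $\delta_k/a_k=\sqrt{\pi_k}\prod_{j\le k}(1+\gamma_j)^{-1}$ are strictly decreasing. For $\ell\ge2$, the inequality $\sum a_k^2/\delta_k\ge\sigma^2/\Delta$ is therefore strict, and the argument following (3.17) gives $r>\phi$.

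Finally, for any other pattern, $K_i\subset[b_i,\ell]$. By (3.17), the lower sequence constructed above still has all $\rho_i\le\phi$. Together with (3.8), this proves (3.19). ∎

By (3.14), $\phi(\|a\|_1)\le(1+\|\gamma\|_1)^2/\pi_\ell$. As long as $\pi_\ell$ stays away from zero, $1/\lambda_{\min}$ thus grows at most quadratically in $\|\gamma\|_1$. The corresponding bound in (2.6) is at least $e^{\|\gamma\|_1}$.

### 3.5. One-level bound

We now recover the recursive estimates of [5]. For the one-level pattern, take $\mu_k=L_0/L_k$, with either sign in (2.7). By (2.4),

$$d_k=\mu_{k-1}\frac{\gamma_k^2L_{k-1}}{L_{k-1}-1},\qquad\rho_1=\dots=\rho_n=\frac1{L_0}. \tag{3.20}$$

These are an upper and a lower sequence, respectively. Since the values $L_0^\pm$ are attained (section 2.3), we have $\Lambda_\pm=L_0^\pm$.

To obtain (2.5), regard step $k$ as a run on $B_{k-1}$ with two blocks and one step. Let $\lambda=\lambda_{\max}(B_{k+p}^{-1}B_k)$ and $L=H_k^+(\lambda)$. Then (3.9) with $\mu_1=L/\lambda$ gives

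$$B_{k-1}\preceq L\,(F_k^TF_k+\lambda^{-1}S_k).$$

Under the hypothesis of (2.5), $B_{k+p}=F_k^TF_k+S$ with $S=Q_kSQ_k$. Restricting $B_k\preceq\lambda B_{k+p}$ to the null space of $F_k$ shows that $S_k\preceq\lambda S$, and (2.5) follows. The smallest eigenvalue is treated in the same way.

Here $\|a\|_{\mathcal P}^2=q$, so (3.14) and the bound on $L_0^+$ from section 2.3 also give the simple estimate

$$\frac{L_0^+}{L_0^-}\le\frac{4(1+\|\gamma\|)^2}{\prod_k(1-\gamma_k^2)}. \tag{3.21}$$

It does not contain the additional factor $2+\|\gamma\|^2$ of [5, (3.27)].

### 3.6. HSS pattern

For a tree, the norm in Corollary 3.5 can be evaluated in one traversal.

**Corollary 3.7 (HSS bound).** *For an HSS pattern, $\|c\|_{\mathcal P}=\omega_\ell$, where*

$$\omega_k=c_k+\Big(\sum_{j\text{ child of }k}\omega_j^2\Big)^{1/2}. \tag{3.22}$$

*Suppose that the tree is a perfect binary tree and that $\gamma_k=\bar\gamma\le1/2$ for all $k$. Then $\|\gamma\|_{\mathcal P}=(1+\sqrt2)(\sqrt{\ell+1}-1)\bar\gamma$, and with $\eta=\bar\gamma\sqrt\ell$,*

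$$\tfrac13(\eta+\eta^2)\le\log\kappa_*\le10(\eta+\eta^2). \tag{3.23}$$

*Proof.* Suppose that the leaves of the subtree of $k$ carry total mass $m$. We claim that the largest possible contribution of this subtree to (3.10) is $\omega_k\sqrt m$. This follows by induction, because the maximum of $\sum\omega_j\sqrt{m_j}$ subject to $\sum m_j=m$ is $(m\sum\omega_j^2)^{1/2}$.

A perfect binary tree of height $t$ has $\ell=2^{t+1}-1$ nodes, and (3.22) gives $\omega=\bar\gamma\sum_{j=0}^t2^{j/2}$. This is the stated value. We have

$$\eta\le\omega\le(1+\sqrt2)\eta,\qquad\eta^2\le-\log\pi_\ell\le\tfrac43\eta^2 .$$

By (3.15), $\log\kappa_*\le4\omega+\omega^2+\frac43\eta^2$, which gives the upper bound. Also $\log\kappa_*\ge\max(\log(1+\eta),\eta^2)$. The lower bound follows from $\log(1+\eta)\ge\eta\log2$ if $\eta\le1$, and from $\eta^2\ge\eta$ otherwise. ∎

For comparison, let $\Theta_t$ be the bound on $\lambda_{\max}$ returned by [5, Algorithm 3.1] for this tree. That procedure multiplies one factor for each node on the leftmost path. The root contributes $1+\bar\gamma$, and every other node contributes at least the bound for its sibling's subtree. Thus $\Theta_t\ge(1+\bar\gamma)\Theta_0\cdots\Theta_{t-1}$, and

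$$\Theta_t\ge(1+\bar\gamma)^{(\ell+1)/2}. \tag{3.24}$$

For fixed $\eta$ this grows exponentially in $\sqrt\ell$, while (3.23) stays bounded.

With unequal accuracies, a bound on $\|\gamma\|$ alone is not sufficient. Choosing $\gamma_k=\frac12(2^j(t+1))^{-1/2}$ at depth $j$ gives $\|\gamma\|=\frac12$ but $\|\gamma\|_{\mathcal P}=\frac12\sqrt{t+1}$. By (3.15), $\kappa_*$ is then unbounded.

### 3.7. Truncated decompositions

Common dropping rules satisfy more than (2.1). Let $\Pi_k$ be the coordinate projector onto the block rows in $P_k$, and let $C_k=(F_k+E_k)Q_k$. If $\Pi_kC_k$ is approximated by a truncated SVD, or by orthogonal projection onto the span of some of its columns, then

$$\operatorname{range}(E_k)\subset\operatorname{range}(\Pi_kC_k). \tag{3.25}$$

Call a pattern *nested* if, for $j<k$, either $P_j\subset P_k$ or $P_j\cap P_k=\emptyset$. The SSS and HSS patterns are nested.

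The idea that the one-level estimate extends to other factorizations is due to Napov [6]. The following version comes directly from Lemma 3.2, and it also merges the steps performed between two eliminations. For $i\in[1,n-1]$, put

$$J_i=\{k:i_k=i\},\qquad\hat\gamma_i^2=1-\prod_{k\in J_i}(1-\gamma_k^2).$$

Let $\hat L^\pm$ be the values $L_0^\pm$ of (2.7) for the $n-1$ accuracies $\hat\gamma_i$.

**Corollary 3.8.**

(a) *If the pattern is nested and (3.25) holds at every step, then*
$$E_j^TE_k=O\qquad\text{for all }j\ne k. \tag{3.26}$$

(b) *Every run in $\mathcal F(\mathcal P,\gamma)$ that satisfies (3.26) has $\hat L^-\le\lambda_{\min}\le\lambda_{\max}\le\hat L^+$. If $i_k\in P_k$ for all $k$, some such run attains both bounds.*

*Proof.* (a) Fix $j$. By (2.1), $E_j^TF_jQ_j=O$. Suppose that $k>j$ and $E_j^TF_{k-1}Q_{k-1}=O$. Then $E_j^TC_k=E_j^T(F_{k-1}+W_k)Q_k=O$. By nestedness, $E_j^T\Pi_k$ is $E_j^T$ or $O$, so (3.25) gives $E_j^TE_k=O$. Hence $E_j^TF_kQ_k=O$, and the induction continues.

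(b) For $i<n$, let $V_i$ be the sum of the ranges of the $E_k$ with $k\in J_i$. These spaces are mutually orthogonal. Let $V_n$ be the orthogonal complement of their sum. Starting from (3.4), put $\hat e_i=\sum_{k\in J_i}e_k$. Then $y,\hat e_1,\dots,\hat e_{n-1}$ is a one-level configuration for the blocks $V_1,\dots,V_n$. Denote its quantities $s_i$ by $\hat s_i$.

By (3.26), $\|\hat e_i\|^2=\sum_{k\in J_i}\|e_k\|^2$, so $\hat s_0=s_0$. Let $m=\max J_i$. Since $Q_m$ vanishes on $V_1,\dots,V_i$, we have $\hat s_i\ge s_m$. Applying $s_k-\|e_k\|^2\ge(1-\gamma_k^2)s_k$ successively within $J_i$ gives $s_m-\|\hat e_i\|^2\ge(1-\hat\gamma_i^2)s_m$. Therefore $\|\hat e_i\|^2\le\hat\gamma_i^2\hat s_i$, and Lemma 3.2 with (3.20) proves the bounds.

For attainment, take the extremal one-level run for $\hat\gamma$ from section 2.3. It has a block-diagonal factor, dropped terms $\hat E_i$, and Schur complements $\hat S_i$. The numbers

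$$f_k=\hat\gamma_i^{-2}\gamma_k^2\prod_{j\in J_i,\ j>k}(1-\gamma_j^2),\qquad k\in J_i,$$

sum to one. Enlarge block $i$ to $|J_i|$ times its size by adding decoupled unknowns with unit diagonal. Choose an orthonormal basis $(w_k)_{k\in J_i}$ of $\mathbb R^{|J_i|}$ with first entries $\sqrt{f_k}$. Let $E_k$ be supported in block row $i$, where it is the Kronecker product of $\sqrt{f_k}\,w_k$ with the original block row of $\hat E_i$, extended by zero columns.

Then (3.26) holds, $\sum_{k\in J_i}E_k=\hat E_i$, and $E_k^TE_k=f_k\hat E_i^T\hat E_i$. The splitting therefore leaves $Z$ and $T_0$ unchanged, and

$$T_k=\hat S_i-\sum_{j\in J_i,\ j>k}f_j\hat E_i^T\hat E_i\succeq\Big(\hat\gamma_i^{-2}-\sum_{j\in J_i,\ j>k}f_j\Big)\hat E_i^T\hat E_i=\gamma_k^{-2}E_k^TE_k .$$

The second condition in (3.2) holds by (3.26), because $R$ is block diagonal. Lemma 3.1(c) gives the required run. ∎

Since $\|\hat\gamma\|\le\|\gamma\|$ and $\prod(1-\hat\gamma_i^2)=\pi_\ell$, the right side of (3.21) bounds $\kappa$ for the SSS and HSS patterns with truncated SVD. This justifies, for both patterns, the threshold strategy $\gamma_k=O(\ell^{-1/2})$ tested in [5, section 4.3].

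### 3.8. Sharpness

It remains to prove Theorem 3.3(b). We first find nearly extremal configurations and then realize them by runs. In this section all blocks of a configuration are copies of $\mathbb R^m$, with $m\ge1$ arbitrary.

**Lemma 3.9.** *If $0<\lambda<\Lambda_+$, there is a configuration with all $h_k>0$ and $s_0>\lambda\|y\|^2$. If $\lambda>\Lambda_-$, there is one with all $h_k>0$ and $s_0<\lambda\|y\|^2$.*

*Proof.* Use the upper sign for the first claim and the lower sign for the second. As the configuration varies, the vectors

$$\big(\pm(s_0-\lambda\|y\|^2),\,h_1,\dots,h_\ell\big)\in\mathbb R^{\ell+1}$$

form a convex cone. Indeed, they scale quadratically, and they add when two configurations are concatenated block by block. If the claim fails, this cone misses the open positive orthant. By separation there are $\tau_0,\dots,\tau_\ell\ge0$, not all zero, such that

$$\pm\tau_0(s_0-\lambda\|y\|^2)+\sum_k\tau_kh_k\le0$$

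for all configurations. A configuration in which only $y_n$ is nonzero has all $h_k>0$. Hence $\tau_0>0$, and we normalize it to one. Put $\mu_k=1\pm\sum_{j=1}^k\tau_j$. Apply (3.6) to scalar configurations supported in a single block $i$. For all real $y_i$ and $e_{k,i}$, with $z_i=y_i+\sum_{k\in K_i}e_{k,i}$, we obtain

$$\pm\Big(\mu_{b_i-1}z_i^2-\sum_{k\in K_i}\frac{d_k}{\gamma_k^2}e_{k,i}^2-\lambda y_i^2\Big)\le0. \tag{3.27}$$

With the upper sign, $\mu$ is nondecreasing and $d_k>0$. Choose $y_i=1/\lambda$ and $e_{k,i}=\gamma_k^2/d_k$. Then $z_i>0$ and (3.27) reads $\mu_{b_i-1}z_i^2\le z_i$, that is, $\rho_i\ge1/\lambda$. So $\mu$ is an upper sequence and $\Lambda_+\le\lambda$, a contradiction.

With the lower sign, the case $i=n$ gives $\mu_\ell\ge\lambda$, so $\mu$ is positive. Given $k$, choose $i\in P_k$, $e_{k,i}=1$, $y_i=-1$, and all other variables zero. Then (3.27) gives $d_k\le-\lambda\gamma_k^2<0$, so $\mu$ is a lower sequence. Finally, choose $y_i=\rho_i$ and $e_{k,i}=\gamma_k^2/d_k$, so that $z_i=1/\mu_{b_i-1}$. Now (3.27) reads $\lambda\rho_i^2\le\rho_i$. Hence $\Lambda_-\ge\lambda$, again a contradiction. ∎

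A configuration carries no trace of the orthogonality condition. The next lemma shows that this condition can be enforced by adding one unknown per step.

**Lemma 3.10.** *For every configuration with all $h_k>0$, there are a run in $\mathcal F(\mathcal P,\gamma)$, with matrix $A'$ and factor $R'$, and a vector $x'$ such that*

$$x'^TA'x'=s_0,\qquad\|R'x'\|^2=\|y\|^2>0 .$$

*Proof.* For $k\ge1$ we have $s_k\ge h_k>0$. In particular, $\|y_n\|^2=s_\ell>0$.

*Step 1: the accuracy conditions.* Take $R=I$. We construct $E_\ell,\dots,E_1$, in this order, with $E_ky=e_k$ and $E_k^TE_k\preceq\gamma_k^2T_k$. Suppose that the $E_j$ with $j>k$ have been constructed. By Lemma 3.1(b), $T_k$ is already determined and is SPD on $Q_k$. Moreover, $y^TT_ky=s_k$. Set

$$v_k=T_ky/s_k,\qquad E_k=e_kv_k^T .$$

Then $Q_kv_k=v_k$ and $v_k^Ty=1$. So $E_k$ has the required support and $E_ky=e_k$. The Cauchy–Schwarz inequality for $T_k$ gives $E_k^TE_k\preceq(\|e_k\|^2/s_k)T_k$. Since $h_k>0$,

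$$\gamma_k^2T_k-E_k^TE_k\ \text{ is SPD on }Q_k. \tag{3.28}$$

*Step 2: orthogonality.* For each $k$, add one unknown $\xi_k$ to a block belonging to $P_k$. In the formulas below, the new unknowns are displayed after the old ones. Let $u_k$ be the $k$th unit vector of $\mathbb R^\ell$, and let $G$ have the rows

$$u_k^TG=e_k^T\Big(I+\sum_{j>k}E_j\Big)Q_k .$$

For $\varepsilon>0$, define

$$R'=\begin{pmatrix}I&O\\-\varepsilon^{-1}G&I\end{pmatrix},\qquad E_k'=\begin{pmatrix}e_k\\\varepsilon u_k\end{pmatrix}\begin{pmatrix}v_k^T&0\end{pmatrix}.$$

Let $Q_k'$, $Z'$, and $T_k'$ be the corresponding projectors and matrices (3.1). The unknown $\xi_k$ lies in a block of index at most $i_k$, whereas row $k$ of $G$ is supported in later blocks. In the actual ordering, $R'$ is therefore unit upper triangular. Also, $E_k'=E_k'Q_k'$, and its nonzero rows lie in the blocks of $P_k$.

Since $u_k^Tu_j=0$ for $j>k$,

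$$\begin{pmatrix}e_k^T&\varepsilon u_k^T\end{pmatrix}\Big(R'+\sum_{j>k}E_j'\Big)=\Big(e_k^T\Big(I+\sum_{j>k}E_j\Big)(I-Q_k),\ \ \varepsilon u_k^T\Big).$$

Multiplication by $Q_k'$ annihilates this row. Thus the second condition in (3.2) holds for every $\varepsilon$.

For $x'=(x,\xi)$ we have $\|Q_k'Z'x'\|\ge\|Q_kZx\|$ and $\|E_j'x'\|^2=\|E_jx\|^2+\varepsilon^2(v_j^Tx)^2$. Hence

$$x'^T(\gamma_k^2T_k'-E_k'^TE_k')x'\ge x^T(\gamma_k^2T_k-E_k^TE_k)x-\varepsilon^2\sum_{j\ge k}(v_j^Tx)^2 .$$

All $v_j$ with $j\ge k$ lie in the range of $Q_k$. By (3.28), the right side is nonnegative for all $x$ and $k$ once $\varepsilon$ is small enough. Lemma 3.1(c) then gives a run in $\mathcal F(\mathcal P,\gamma)$ on $A'=T_0'$.

*Step 3: the test vector.* Take $x'=(y,\varepsilon^{-1}Gy)$. Then

$$R'x'=(y,0),\qquad E_k'x'=(e_k,\varepsilon u_k),\qquad Z'x'=\Big(z,\ \varepsilon\sum_ku_k\Big).$$

Consequently,

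$$x'^TA'x'=\|z\|^2+\ell\varepsilon^2-\sum_k(\|e_k\|^2+\varepsilon^2)=s_0 .\qquad∎$$

*Proof of Theorem 3.3(b).* By Lemmas 3.9 and 3.10 and part (a), there are runs with $\lambda_{\max}$ arbitrarily close to $\Lambda_+$, and runs with $\lambda_{\min}$ arbitrarily close to $\Lambda_-$.

The blockwise direct sum of runs with pattern $\mathcal P$ is again such a run. Its preconditioned spectrum is the union of the spectra, and its accuracy at each step is the largest of the accuracies. Both extremes can therefore be approached simultaneously, which gives $\sup\kappa=\kappa_*$.

To make the accuracy of step $k$ exactly $\gamma_k$, add one more summand. Choose $i\in P_k$, and take the $n\times n$ identity matrix with additional entries $\gamma_k$ in positions $(i,n)$ and $(n,i)$. Drop entry $(i,n)$ of its factor at step $k$, and drop nothing at the other steps. This run has accuracy $\gamma_k$ at step $k$ and zero elsewhere. Adding such a summand for every $k$ completes the proof. ∎

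## 4. Numerical illustration

The figures in this section are evaluations of the formulas above, not measurements on particular matrices. Table 4.1 compares (2.6) with the optimal SSS values. The difference is small for a few steps and grows quickly with $\|\gamma\|_1$.

**Table 4.1.** *SSS pattern with $\gamma_k=0.1$, rounded values.*

| $\ell$ | Bound (2.6) on $1/\lambda_{\min}$ | $1/\Lambda_-$ | Bound (2.6) on $\kappa$ | $\kappa_*$ |
|---|---|---|---|---|
| 16 | 5.4 | 4.7 | 25 | 22 |
| 64 | $8.5\cdot10^2$ | 60 | $3.8\cdot10^5$ | $2.7\cdot10^4$ |
| 256 | $5.2\cdot10^{11}$ | $2.7\cdot10^3$ | $2.0\cdot10^{22}$ | $1.1\cdot10^{14}$ |

For the HSS pattern, take the perfect binary tree with $\ell=8191$ nodes and $\bar\gamma=0.005$. Then $\|\gamma\|_{\mathcal P}\approx1.08$, and (3.15) gives $\kappa<105$. By (3.24), the procedure of [5] gives a bound above $7\cdot10^8$ for $\lambda_{\max}$ alone.

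## 5. Concluding remarks

We have determined the exact worst-case extreme eigenvalues and condition number of incomplete Cholesky preconditioning with orthogonal dropping, for every modification pattern and every set of accuracies. The answer is explicit for the SSS pattern. In general, as long as the accuracies stay away from one, boundedness is decided by the single quantity $\|\gamma\|_{\mathcal P}$.

Any further improvement must use information beyond the pattern and the accuracies. Corollary 3.8 does so through the dropping rule. The conditioning of $A$ is another candidate, since the factors constructed in Lemma 3.10 may have large entries. We have not determined the worst case when $\kappa(A)$ or the block sizes are also prescribed.
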